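# Optimal Buffering Rates for Stochastic Gradient MCMC in State Space Models without Log-Concavity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stochastic gradient MCMC for state space models estimates the score from a short subsequence surrounded by a buffer of length $B$. Aicher, Putcha, Nemeth, Fearnhead and Fox bounded the resulting error by a multiple of $L^B$ for log-concave models, and proposed relaxing log-concavity as future work. We remove this condition for latent processes with a $\phi$-contractive, possibly nonlinear drift and Gaussian noise. For data generated by the model, our bias and mean squared error bounds hold for every emission density, with an explicit rate that does not depend on the emission. For a scalar state and a monotone drift, we show that the best such rate is
$$L=1-(1+o(1))\,(1-\phi)^2\log\frac1{1-\phi}\qquad\text{as }\phi\to1,$$
compared with $L=\phi$ under log-concavity. In dimension $d$, we show that the worst-case buffer size is exponential in $d$.

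## 1 Introduction

State space models (SSMs) describe a time series through a latent Markov chain. Evaluating their score requires a pass over the whole series, which is expensive when the series is long. Buffered stochastic gradients (Aicher et al., 2019a) smooth over a short random window instead. They are useful when a small buffer makes their bias small.

Aicher et al. (2019b) extended these estimators to nonlinear SSMs using particle filters. Their Theorem 2 bounds the bias and mean squared error (MSE) under a Lipschitz condition on the smoothing kernels. Their Theorem 3 supplies this condition when the transition and emission densities are log-concave in the state. This excludes heavy-tailed measurement noise, mixture emissions and many nonlinear sensors.

In this work, we determine how much buffering is needed when the emission is arbitrary. First, we prove bias and MSE bounds of the same form without the log-concavity, Lipschitz gradient and autocorrelation conditions. Second, for a scalar state with monotone drift, we construct an emission that attains our exponent, including its leading constant as $\phi\to1$. In particular, the log-concave rate does not extend to general emissions. Third, we show that in the worst case an exponentially large buffer is necessary and sufficient in high dimension.

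Our bounds average over data drawn from the model, or from a nearby law. They concern the buffering and subsequence errors, and leave the particle error unchanged.

## 2 Background

### 2.1 Nonlinear State Space Models

We fix the parameter $\theta$ and usually omit it. Given the latent chain $X$, the observations $Y_t$ are independent with density $p(y_t\mid X_t)$ with respect to a $\sigma$-finite measure. This density may be multimodal, discontinuous or zero. Let
$$h_t=\nabla_\theta\log p(X_t,Y_t\mid X_{t-1},\theta),\qquad g_\theta=\sum_{t=1}^T\mathbb E[h_t\mid Y_{1:T}].$$
This is Fisher's identity for the score, with the initial-state term omitted as in Aicher et al. (2019b).

### 2.2 Buffered Stochastic Gradients

Draw a subsequence $\mathcal S=\{s+1,\dots,s+S\}$ independently of the data, and set $\mathcal S^*=[s+1-B,\,s+S+B]\cap[1,T]$. When the window is initialized from the stationary law, the buffered gradient is
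$$\hat g(S,B)=\sum_{t\in\mathcal S}\frac{\mathbb E[h_t\mid Y_{\mathcal S^*}]}{\Pr(t\in\mathcal S)}.$$
Put $\gamma=\max_t\Pr(t\in\mathcal S)^{-1}$, and let $g^{\rm PF}$ be the $N$-particle approximation of $\hat g(S,B)$. Exact smoothing is denoted by $N=\infty$.

Given the data, let $\delta$ and $\sigma^2$ be the norm of the bias and the MSE of $g^{\rm PF}$ as an estimator of $g_\theta$. Let $\delta_{\rm PF}$ and $\sigma^2_{\rm PF}$ be the same quantities for the particle error $g^{\rm PF}-\hat g(S,B)$. Theorem 2 of Aicher et al. (2019b) has the form
$$\delta\le\gamma C_1L^B+\delta_{\rm PF},\qquad \sigma^2\le3\gamma^2\big[C_1^2L^{2B}+C_2S\big]+3\sigma^2_{\rm PF}.\tag{1}$$
There the asymptotic estimates $\delta_{\rm PF}=O(\gamma(S+2B)/N)$ and $\sigma^2_{\rm PF}=O(\gamma^2(S+2B)^2/N)$ are taken from Kantas et al. (2015).

### 2.3 Forgetting in SSMs

The constant $L$ is a forgetting rate. For a Gaussian autoregression with coefficient $\phi$ and log-concave emissions, one may take $L=|\phi|$. Whiteley (2021) proves dimension-free contraction of this kind.

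Forgetting without log-concavity is also known. The closest general results are those of Kleptsyna and Veretennikov (2008) and Douc et al. (2009), whose conditions and rates involve the likelihood. Rates that hold for every emission are available under a mixing condition (Atar and Zeitouni, 1997; Del Moral and Guionnet, 2001), under its relaxation by Chigansky and Liptser (2004), and under a Dobrushin coefficient condition (McDonald and Yüksel, 2020). These three conditions all fail for the Gaussian autoregression. To our knowledge, its worst-case rate over emissions has not been determined before.

## 3 Method

We replace the Lipschitz constants of the smoothing kernels by a measure of posterior dependence. Let $H^2(P,Q)=1-\int\sqrt{dP\,dQ}$ be the squared Hellinger distance, and define
$$\mathcal H(n)=\sup_{I}\ \mathbb E\,H^2\Big(\mathcal L(X_{-1},X_n\mid Y_I),\ \mathcal L(X_{-1}\mid Y_I)\otimes\mathcal L(X_n\mid Y_I)\Big),$$
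where $I$ ranges over finite sets of observation times.

Our sharp bound uses the variation-diminishing property of Gaussian kernels (Karlin, 1968). For a scalar state with monotone drift, the difference of two unnormalized filters started from points changes sign at most once. Multiplication by a likelihood does not move the sign change, so its location is known *before* the next state is drawn.

For dependence to persist, two latent paths must therefore stay on opposite sides of a predictable barrier. Staying at distance $a$ from the barrier has two costs in log-probability per step. Avoiding a crossing costs roughly $e^{-a^2/2}$, and resisting the drift costs roughly $(1-\phi)^2a^2/2$. Balancing these costs gives the rate.

In higher dimension, and for the lower bound, we use the cluster swapping of Sheffield (2005, Chapter 8); see also van den Berg (1993) and Cohen-Alloro and Peled (2017).

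## 4 Error Analysis

We first state the gradient bounds (Theorem 1), then the dependence bound behind them (Theorem 2), and finally the lower bounds (Theorems 3 and 4). All proofs are in the Appendix.

### 4.1 Gradient Bias and MSE Bounds

**Assumption 1.** The latent process is the stationary solution of $X_t=f(X_{t-1})+\xi_t$ in $\mathbb R^d$. The $\xi_t$ are independent $\mathcal N(0,I_d)$ vectors, and $f$ is $\phi$-Lipschitz with $0<\phi<1$.

Any other scalar noise variance reduces to this by rescaling. We call $d=1$ with monotone $f$ the *monotone case*.

**Assumption 2.** The moments $\|h\|_q=(\mathbb E\|h_t\|^q)^{1/q}$ are finite for all $q$, and $\mathbb E[h_t\mid X_{t-1}]=0$.

The last condition is the usual score identity. Write $\lambda=1-\phi$, let $\Phi$ be the standard normal distribution function, and set
$$\kappa=\begin{cases}\displaystyle\max_{a>0}\ \frac{\lambda^2a^2}{2+2\lambda^2a\,\Phi(a)/\Phi'(a)}&\text{in the monotone case},\\[3mm] e^{-32d/\lambda}&\text{otherwise}.\end{cases}\tag{2}$$

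**Theorem 1 (Bias and MSE Bounds for Arbitrary Emissions).** *Suppose that Assumptions 1 and 2 hold and that the data are generated by the model. Fix $L\in(e^{-\kappa/2},1)$. Then (1) holds for all $T,S,B,N$ and every subsequence sampling scheme. The factors $C_1,C_2$ are functions of the data that do not depend on $B$ or $N$, and*
$$\mathbb E\,C_1^2\le C\|h\|_q^2,\qquad \mathbb E\,C_2\le\|h\|_2^2,$$
*where $C$ and $q$ depend only on $\phi,d,L$.*

A sampler also evaluates gradients at parameters other than the one that generated the data. The buffering bound is stable under such a change.

**Corollary 1 (Nearby Data Laws).** *Let the data have law $Q$, and let $Q_I,P_I$ be the laws of $Y_I$ under $Q$ and under the model. Suppose that, for some $r>1$ and $0\le\rho<\kappa/2$,*
$$\mathbb E_P\big[(dQ_I/dP_I)^r\big]\le e^{(r-1)\rho|I|}\quad\text{for every interval }I.$$
*Then the bound on $\mathbb EC_1^2$ holds under $Q$ for every $L>\exp\{-(1-1/r)(\kappa/2-\rho)\}$, with $C,q$ depending also on $r,\rho$.*

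### 4.2 Buffering Error Bound without Log-Concavity

**Theorem 2 (Posterior Dependence Bound).** *Under Assumption 1, for every emission density and every $n\ge0$,*
$$\mathcal H(n)\le3\exp\big(-n\,e^{-32d/\lambda}\big).\tag{3}$$
*In the monotone case,*
$$\mathcal H(n)\le30\,\lambda^{-1/2}(1+\kappa n)\,e^{-\kappa n}.\tag{4}$$

### 4.3 Optimality

Let $L^*(\phi)$ be the infimum of all $L$ with the following property. Every model in the monotone case that satisfies Assumptions 1 and 2 with this $\phi$ has a constant $C$ such that, at $N=\infty$,
$$(\mathbb E\,\delta^2)^{1/2}\le\gamma\,C\,L^B\quad\text{for all }T,S,B\text{ and all sampling schemes.}$$

**Theorem 3 (Optimal Rate).** *As $\phi\to1$,*
$$\log\frac1{L^*(\phi)}\ \sim\ \frac\kappa2\ \sim\ (1-\phi)^2\log\frac1{1-\phi}.$$
*This rate is attained asymptotically with $f(x)=\phi x$, a strictly positive emission on a finite alphabet, and a gradient $h_t$ that is bounded and Lipschitz in the state.*

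**Theorem 4 (Cost of Dimension).** *Let $f(x)=\phi x$ on $\mathbb R^d$, and let $h_t=\xi_t^1$ be the gradient for an intercept in the first coordinate. For each $1\le B\le e^{\phi^2d/8}/300$, there is an emission such that, for every interval $J\supseteq[-B,2B]$,*
$$\mathbb E\,\big|\,\mathbb E[h_0\mid Y_{-B:B}]-\mathbb E[h_0\mid Y_J]\,\big|\ge1/50.$$

Table 1 summarizes these results.

*Table 1: Scale of the worst-case buffer size.*

| Emission | Latent process | Buffer scale | Source |
|---|---|---|---|
| Log-concave | Gaussian autoregression | $\lambda^{-1}$ | Aicher et al. (2019b); Whiteley (2021) |
| Arbitrary | Monotone case, $\lambda\to0$ | $\lambda^{-2}/\log(1/\lambda)$ | Theorems 1 and 3 |
| Arbitrary | Fixed $\phi$, $d\to\infty$ | $e^{\Theta(d)}$ | Theorems 2 and 4 |

## 5 Models

Assumption 2 asks only for moments of the score under the model. Theorem 1 therefore covers a Gaussian autoregression observed with Student-$t$ noise. It also covers the sensors $Y_t=X_t^2+\text{noise}$ and $Y_t=\sin X_t+\text{noise}$ with Gaussian noise. None of these emissions is log-concave.

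The monotone case includes nonlinear drifts such as $f(x)=\phi\tanh x$, and continuous threshold autoregressions with slopes in $[0,\phi]$. The linear Gaussian and stochastic volatility models are covered too, although for them the log-concave rate is faster. The GARCH model of Aicher et al. (2019b) does not satisfy Assumption 1.

## 6 Discussion

We have shown that buffering controls gradient bias for every emission, and we have quantified the cost of giving up log-concavity. For a persistent scalar state, the worst-case buffer scale grows from $\lambda^{-1}$ to $\lambda^{-2}/\log(1/\lambda)$. The worst emission reports the state modulo a period of about $4\sqrt{\log(1/\lambda)}$ noise standard deviations. It reveals the increments of the path almost exactly, but reveals its level very slowly.

We leave open the sharp dependence on $\lambda$ for non-monotone drifts and for $d\ge2$.

## References

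- Aicher, C., Ma, Y.-A., Foti, N. J. and Fox, E. B. (2019a). Stochastic gradient MCMC for state space models. arXiv:1810.09098.
- Aicher, C., Putcha, S., Nemeth, C., Fearnhead, P. and Fox, E. B. (2019b). Stochastic gradient MCMC for nonlinear state space models. arXiv:1901.10568.
- Atar, R. and Zeitouni, O. (1997). Exponential stability for nonlinear filtering. *Ann. Inst. H. Poincaré Probab. Statist.* 33.
- Boucheron, S., Lugosi, G. and Massart, P. (2013). *Concentration Inequalities*. Oxford University Press.
- Chigansky, P. and Liptser, R. (2004). Stability of nonlinear filters in nonmixing case. *Ann. Appl. Probab.* 14.
- Cohen-Alloro, O. and Peled, R. (2017). Rarity of extremal edges in random surfaces and other theoretical applications of cluster algorithms. arXiv:1711.00259.
- Del Moral, P. and Guionnet, A. (2001). On the stability of interacting processes with applications to filtering and genetic algorithms. *Ann. Inst. H. Poincaré Probab. Statist.* 37.
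- Douc, R., Fort, G., Moulines, E. and Priouret, P. (2009). Forgetting of the initial distribution for hidden Markov models. arXiv:math/0703836.
- Kantas, N., Doucet, A., Singh, S. S., Maciejowski, J. and Chopin, N. (2015). On particle methods for parameter estimation in state-space models. arXiv:1412.8695.
- Karlin, S. (1968). *Total Positivity*. Stanford University Press.
- Kleptsyna, M. L. and Veretennikov, A. Yu. (2008). On discrete time ergodic filters with wrong initial data. *Probab. Theory Related Fields* 141.
- Liese, F. and Vajda, I. (2006). On divergences and informations in statistics and information theory. *IEEE Trans. Inform. Theory* 52.
- McDonald, C. and Yüksel, S. (2020). Exponential filter stability via Dobrushin's coefficient. arXiv:1910.08463.
- Sheffield, S. (2005). Random surfaces. *Astérisque* 304.
- Šidák, Z. (1967). Rectangular confidence regions for the means of multivariate normal distributions. *J. Amer. Statist. Assoc.* 62.
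- van den Berg, J. (1993). A uniqueness condition for Gibbs measures, with application to the 2-dimensional Ising antiferromagnet. *Comm. Math. Phys.* 152.
- Whiteley, N. (2021). Dimension-free Wasserstein contraction of nonlinear filters. arXiv:1708.01582.

# Appendix

Section A.1 collects the tools. Section A.2 proves Theorem 2, and Section A.3 deduces Theorem 1 and Corollary 1. Sections A.4 and A.5 prove the lower bounds.

## A Error Analysis Proofs

### A.1 Preliminaries

The squared Hellinger distance is convex and decreases under Markov kernels. It satisfies $H^2\le\mathrm{TV}\le\sqrt2\,H$. We also use two Gaussian inequalities.

*Concentration* (Boucheron et al., 2013, Theorems 5.5 and 5.6). If $G$ is a $K$-Lipschitz function of independent standard normals, then, for $u\in\mathbb R$ and $x>0$,
$$\log\mathbb Ee^{u(G-\mathbb EG)}\le u^2K^2/2,\qquad \Pr(G>\mathbb EG+x)\le e^{-x^2/(2K^2)}.\tag{A.1}$$
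Our Lipschitz constants all come from one fact: a change in $\xi_s$ moves $X_t$ by at most $\phi^{t-s}$ times as much. To apply (A.1) to the stationary chain, start the recursion in the remote past and pass to the limit.

*Šidák's inequality* (Šidák, 1967). For a centered Gaussian vector $(G_i)$,
$$\Pr(|G_i|\le a_i\text{ for all }i)\ge\prod_i\Pr(|G_i|\le a_i).$$

The next lemma is cluster swapping on a path. Fix a finite set $I$ and times $s<t$. Given $Y_I$, draw $X$ and $X'$ independently from the posterior, and put $D=X'-X$. Independently for $s<u\le t$, declare $u$ a *cut* with probability
$$\min\big\{1,\ \exp\big(-\langle f(X'_{u-1})-f(X_{u-1}),\,D_u\rangle\big)\big\}.$$
Let $\mathcal U$ be the event that there is no cut.

**Lemma A.1.** *The total variation distance between $\mathcal L(X_s,X_t\mid Y_I)$ and the product of its marginals is at most $\Pr(\mathcal U\mid Y_I)$. For bounded $\psi$,*
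$$\operatorname{Cov}(\psi(X_s),\psi(X_t)\mid Y_I)=\tfrac12\,\mathbb E\big[(\psi(X'_s)-\psi(X_s))(\psi(X'_t)-\psi(X_t))\mathbf 1_{\mathcal U}\mid Y_I\big].\tag{A.2}$$
*If $d=1$ and $f,\psi$ are nondecreasing, the integrand in (A.2) is nonnegative.*

*Proof.* Work on a finite interval containing $I\cup[s,t]$, and put
$$\alpha_u=p(x_u\mid x_{u-1})\,p(x'_u\mid x'_{u-1}),\qquad\beta_u=p(x'_u\mid x_{u-1})\,p(x_u\mid x'_{u-1}).$$
The cut probability is $\min(1,\beta_u/\alpha_u)$. In the joint density of the paths and cuts, a step $u\in(s,t]$ thus contributes $\min(\alpha_u,\beta_u)$ if it is a cut, and $(\alpha_u-\beta_u)_+$ otherwise.

On $\mathcal U^c$, exchange the two paths from the first cut $u$ onward. This interchanges $\alpha_u$ and $\beta_u$. It leaves every other $\alpha_v,\beta_v$, and every product $p(y_v\mid x_v)p(y_v\mid x'_v)$, unchanged. It is therefore a measure-preserving involution of $\mathcal U^c$ that fixes $(X_s,X'_s)$ and exchanges $X_t$ with $X'_t$.

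Since $(X_s,X'_t)$ has the product law, the first claim follows. The covariance equals the right side of (A.2) without the indicator, and the involution shows that $\mathcal U^c$ contributes zero. Finally, if $d=1$ and $f$ is nondecreasing, then $D_{u-1}D_u\le0$ forces a cut. Hence $D$ has constant sign on $[s,t]$ on the event $\mathcal U$. ∎

### A.2 Proof of Theorem 2

#### A.2.1 General Dimension

Apply Lemma A.1 with $s=-1$ and $t=n$. There are $k=n+1$ steps and at most $2k$ states. By Jensen's inequality,
$$\Pr(\mathcal U\mid X,X')\le\prod_{u=0}^n\big(1-e^{-\|D_{u-1}\|\|D_u\|}\big)\le\exp\Big\{-k\exp\Big(-\frac1k\sum_{u=-1}^n\|D_u\|^2\Big)\Big\}.$$

After averaging over the data, each of $X,X'$ has the prior law. The stationary variance $v=\mathbb E\|X_u-\mathbb EX_u\|^2$ satisfies $v\le\phi^2v+d$, so $v\le d/\lambda$. By Young's convolution inequality, $R=(\sum_{u=-1}^n\|X_u-\mathbb EX_u\|^2)^{1/2}$ is $(1/\lambda)$-Lipschitz in the noise. Thus (A.1) gives
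$$\Pr\big(R>2\sqrt{2kd/\lambda}\big)\le e^{-kd\lambda}.$$
If neither path exceeds this level, then $\sum_u\|D_u\|^2\le32kd/\lambda$. Therefore
$$\mathcal H(n)\le2e^{-kd\lambda}+\exp(-ke^{-32d/\lambda}).$$
Since $d\lambda\ge e^{-32d/\lambda}$, this proves (3).

#### A.2.2 The Monotone Case

We may take $f$ nondecreasing. Otherwise, replace $X_t$ by $(-1)^tX_t$. The drifts are then time dependent and nondecreasing, and the argument below does not use time homogeneity.

Let $a$ attain the maximum in (2), and set
$$u=\frac{\Phi'(a)}{\Phi(a)},\qquad\frac1\tau=\frac1u+\frac1{\lambda^2a}.$$
Then $\kappa=\tau a/2$. Since $ua^3\le2a^3\Phi'(a)<1$, we also have
$$\tau\le u^{1/4}(\lambda^2a)^{3/4}\le\lambda^{3/2}.\tag{A.3}$$

**Step 1: reduction to two starting points.** Write $\xi_0=(\xi'+\xi'')/\sqrt2$ with independent standard normals. Put $W=f(X_{-1})+\xi'/\sqrt2$, and let $\nu$ be its density. Given all states and observations, $W$ is Gaussian with variance $1/4$. Hence $p(w\mid y_I)\le1$, whatever the emission.

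Given $Y_I$, the variables $X_{-1},W,X_n$ form a Markov chain. Let $K_w=\mathcal L(X_n\mid W=w,y_I)$. By data processing and convexity, the expectation in the definition of $\mathcal H(n)$ is at most
$$\iiint p(y_I)\,p(w\mid y_I)\,p(w'\mid y_I)\,H^2(K_w,K_{w'})\le\iiint\sqrt{p(w,y_I)\,p(w',y_I)}\ H^2(K_w,K_{w'}),$$
where the integrals are over $w,w',y_I$.

Let $y$ denote the observations in $I$ at times $t\ge0$. Let $\mu_w(x)$ be the joint density of $(X_n,y)$ given $W=w$. The kernel $K_w$ depends only on $y$. Integrating out the earlier observations by Cauchy–Schwarz bounds the last display by
$$\iint\sqrt{\nu(w)\nu(w')}\,\Delta(w,w')\,dw\,dw',\tag{A.4}$$
where
$$\Delta(w,w')=\int\Big[\Big(\int\mu_w\,dx\int\mu_{w'}\,dx\Big)^{1/2}-\int\sqrt{\mu_w\mu_{w'}}\,dx\Big]dy.$$

We use the identity $\sqrt{AA'}=\frac14\int_0^\infty\min(A',cA)\,c^{-3/2}dc$, a standard representation through testing errors (Liese and Vajda, 2006). Put $M_\pm(y)=\int(\mu_{w'}-c\mu_w)_\pm\,dx$. Because
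$$\min\Big(\int\mu_{w'},\,c\int\mu_w\Big)-\int\min(\mu_{w'},c\mu_w)=\min(M_+,M_-),$$
we obtain
$$\Delta(w,w')=\frac14\int_0^\infty\Psi(c)\,c^{-3/2}\,dc,\qquad\Psi(c):=\int\min(M_+,M_-)\,dy\le\min(1,c).\tag{A.5}$$

**Step 2: a predictable barrier.** Fix $w<w'$ and $c>0$. Set $p(y_t\mid x)=1$ for $t\notin I$, and define
$$s_t(x)=p(X_t=x,\,y_{0:t-1}\mid W=w')-c\,p(X_t=x,\,y_{0:t-1}\mid W=w).$$
These functions satisfy
$$s_{t+1}(x)=\int s_t(v)\,p(y_t\mid v)\,\Phi'(x-f(v))\,dv.\tag{A.6}$$

The function $s_0$ is negative to the left of some point $z_0$ and positive to its right. Suppose that $s_t\le0$ to the left of a finite $z_t$ and $s_t\ge0$ to its right. Then
$$\frac{s_{t+1}(x)}{\Phi'(x-f(z_t))}=\int s_t(v)\,p(y_t\mid v)\,e^{(f(v)-f(z_t))x-(f(v)^2-f(z_t)^2)/2}\,dv$$
is nondecreasing in $x$, because the integrand is nondecreasing in $x$ for every $v$. So $s_{t+1}$ has the same sign pattern about $z_{t+1}=\inf\{x:s_{t+1}(x)>0\}$. This point depends only on $y_{0:t}$.

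If some $z_t$ with $t\le n$ is infinite, then $s_t$ and all its successors have constant sign. In that case $M_+M_-=0$, and we reset $z_t,\dots,z_n$ to zero. Each $z_t$ is still a function of $y_{0:t-1}$.

For all other $y$, (A.6) gives
$$(s_{t+1})_+(x)\le\mathbf 1\{x\ge z_{t+1}\}\int(s_t)_+(v)\,p(y_t\mid v)\,\Phi'(x-f(v))\,dv,$$
and similarly for the negative part. Iterate these bounds, multiply by the likelihood of the observations from time $n$ onward, and integrate over $x$. This gives
$$M_+(y)\le p(y,\,\mathcal A_+\mid W=w'),\qquad M_-(y)\le c\,p(y,\,\mathcal A_-\mid W=w),$$
where $\mathcal A_+=\{X_t\ge z_t,\ 1\le t\le n\}$ and $\mathcal A_-=\{X_t\le z_t,\ 1\le t\le n\}$.

Put $Z=\sum_{t=1}^nz_t$, and write $\mathbb E_w$ for expectation given $W=w$. Using $\min(M_+,M_-)\le\sqrt{M_+M_-}$ and Cauchy–Schwarz,
$$\Psi(c)\le\sqrt c\ \Big(\mathbb E_{w'}[e^{\tau Z}\mathbf 1_{\mathcal A_+}]\ \mathbb E_w[e^{-\tau Z}\mathbf 1_{\mathcal A_-}]\Big)^{1/2}.\tag{A.7}$$

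**Step 3: the cost of avoiding the barrier.** Put $b_t=f(X_{t-1})-z_t$ and $F=\sum_{t=1}^nf(X_{t-1})$, so that $Z=F-\sum_tb_t$. Given the states and observations before time $t$, the event $X_t\ge z_t$ has probability $\Phi(b_t)$. Concavity of $\log\Phi$ and the choice of $u$ give
$$\Phi(b)e^{-ub}\le\Phi(a)e^{-ua}\le e^{-ua}\quad\text{for every real }b.$$
By successive conditioning,
$$\mathbb E_{w'}\big[e^{-u\sum_tb_t}\mathbf 1_{\mathcal A_+}\big]\le e^{-nua}.$$

Given $W$, the sum $F$ is $(\sqrt n/\lambda)$-Lipschitz in $(\xi'',\xi_1,\dots,\xi_{n-1})$. Hence (A.1) gives
$$\log\mathbb E_{w'}e^{\lambda^2aF}\le\lambda^2a\,\mathbb E_{w'}F+n\lambda^2a^2/2.$$
Hölder's inequality with the conjugate exponents $u/\tau$ and $\lambda^2a/\tau$ now yields
$$\mathbb E_{w'}[e^{\tau Z}\mathbf 1_{\mathcal A_+}]\le\exp\big(-n\tau a+\tau\mathbb E_{w'}F+n\tau a/2\big)=e^{-\kappa n+\tau\mathbb E_{w'}F}.$$
The same argument with signs reversed gives $\mathbb E_w[e^{-\tau Z}\mathbf 1_{\mathcal A_-}]\le e^{-\kappa n-\tau\mathbb E_wF}$.

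Since $|\mathbb E_{w'}F-\mathbb E_wF|\le|w-w'|/\lambda$, (A.3) and (A.7) imply
$$\Psi(c)\le\sqrt c\ e^{-\kappa n}\,e^{\sqrt\lambda|w-w'|/2}.\tag{A.8}$$

**Step 4: integration.** In (A.5), use (A.8) for $|\log c|\le2\kappa n$, and use $\Psi(c)\le\min(1,c)$ elsewhere. This gives
$$\Delta(w,w')\le(1+\kappa n)\,e^{-\kappa n}\,e^{\sqrt\lambda|w-w'|/2}.$$
The variable $W$ is $\lambda^{-1/2}$-Lipschitz in the noise. By Cauchy–Schwarz and (A.1),
$$\Big(\int\sqrt{\nu(w)}\,e^{\sqrt\lambda|w-\mathbb EW|/2}dw\Big)^2\le\mathbb Ee^{2\sqrt\lambda|W-\mathbb EW|}\int e^{-\sqrt\lambda|w|}dw\le\frac{4e^2}{\sqrt\lambda}\le\frac{30}{\sqrt\lambda}.$$
Substitution in (A.4) proves (4). ∎

### A.3 Proof of Theorem 1 and Corollary 1

**Lemma A.2.** *Let $0<\kappa'<\kappa$. There are $C,q$, depending only on $\phi,d,\kappa'$, such that for all finite intervals with $t\in I\subseteq J$ and $J\cap[t-n,t+n]\subseteq I$,*
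$$\mathbb E\big\|\mathbb E[h_t\mid Y_I]-\mathbb E[h_t\mid Y_J]\big\|^2\le C\|h\|_q^2\,e^{-\kappa'n}.$$

*Proof.* The case $n=0$ is trivial. By the triangle inequality, it suffices to extend $I=[i,j]$ on one side at a time. Suppose first that $\|h_t\|\le R$.

For an extension to the right we have $j\ge t+n$, and $h_t$ is independent of $Y_{J\setminus I}$ given $(Y_I,X_{j+1})$. By Jensen's inequality, the quantity to be bounded is at most
$$\mathbb E\big\|\mathbb E[h_t\mid Y_I,X_{j+1}]-\mathbb E[h_t\mid Y_I]\big\|^2\le8R^2\,\mathcal H(j-t).$$
Here we used $\mathrm{TV}^2\le2H^2$. We also used that both conditional laws of $(X_{t-1},X_t)$ arise from those of $X_t$ through the same backward kernel.

For an extension to the left, conditioning on $X_{i-1}$ gives the bound $8R^2\mathcal H(t-i-1)$, with $t-i\ge n$.

For general $h_t$, truncate at $R=\|h\|_qe^{\epsilon n}$, where $\epsilon=(\kappa-\kappa')/3$. The discarded part has second moment at most $\|h\|_q^2e^{-\epsilon(q-2)n}$. Take $q=2+\kappa/\epsilon$ and apply Theorem 2. ∎

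*Proof of Theorem 1.* Choose $\kappa'<\kappa$ with $L'=e^{-\kappa'/2}<L$. For $t=s+i$, apply Lemma A.2 with $I=\mathcal S^*$, $J=[1,T]$ and $n=B+\min(i-1,S-i)$. Minkowski's inequality and two geometric sums give, for each fixed $\mathcal S$,
$$\mathbb E\|\hat g(S,B)-\hat g(S,T)\|^2\le C\gamma^2\|h\|_q^2\,(L')^{2B}.$$
Define
$$C_1^2=\sum_{B\ge0}\frac{\mathbb E_{\mathcal S}\|\hat g(S,B)-\hat g(S,T)\|^2}{\gamma^2L^{2B}},\qquad C_2=\frac{\mathbb E_{\mathcal S}\|\hat g(S,T)-g_\theta\|^2}{\gamma^2S}.$$
Since $L'<L$, we have $\mathbb EC_1^2\le C\|h\|_q^2$.

By Assumption 2, the $h_t$ are martingale differences. Also $\mathbb E_{\mathcal S}\,\hat g(S,T)=g_\theta$. Jensen's inequality and orthogonality then give
$$\mathbb E\|\hat g(S,T)-g_\theta\|^2\le\mathbb E\|\hat g(S,T)\|^2\le\mathbb E\Big\|\sum_{t\in\mathcal S}\frac{h_t}{\Pr(t\in\mathcal S)}\Big\|^2\le\gamma^2S\|h\|_2^2.$$

Finally, use the decomposition of Aicher et al. (2019b),
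$$g^{\rm PF}-g_\theta=\big[g^{\rm PF}-\hat g(S,B)\big]+\big[\hat g(S,B)-\hat g(S,T)\big]+\big[\hat g(S,T)-g_\theta\big].$$
The last term has mean zero given the data. The triangle inequality gives the bias bound in (1), and $\|x+y+z\|^2\le3(\|x\|^2+\|y\|^2+\|z\|^2)$ gives the MSE bound. ∎

*Proof of Corollary 1.* For an interval $J\ni t$, put $J_n=J\cap[t-n,t+n]$ and
$$\Delta_n=\mathbb E_P[h_t\mid Y_{J_{n+1}}]-\mathbb E_P[h_t\mid Y_{J_n}].$$
Let $r'=r/(r-1)$. Interpolate Lemma A.2 with the bound $\|\Delta_n\|_q\le2\|h\|_q$ for large $q$. For any $\kappa'<\kappa$, this gives $\mathbb E_P\|\Delta_n\|^{2r'}\le C\|h\|_q^{2r'}e^{-\kappa'n}$.

As $\Delta_n$ depends on at most $2n+3$ consecutive observations, Hölder's inequality yields
$$\mathbb E_Q\|\Delta_n\|^2\le C\|h\|_q^2\,e^{-(\kappa'-2\rho)n/r'}.$$
For $t=s+i$, the windows $J_n$ obtained from $J=\mathcal S^*$ and from $J=[1,T]$ agree at $n=B+\min(i-1,S-i)$. Telescope both from that value of $n$, and bound $C_1$ as above. ∎

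### A.4 Proof of Theorem 3

Write $\Lambda=\log(1/\lambda)$. Taking $a^2=(4-\eta)\Lambda$ in (2), for arbitrary small $\eta>0$, shows that $\kappa\ge(2-o(1))\lambda^2\Lambda$. Theorem 1 gives $\log(1/L^*)\ge\kappa/2$. It remains to prove that $\log(1/L^*)\le(1+o(1))\lambda^2\Lambda$.

**The model.** Fix $\eta\in(0,1/100)$, and let $\lambda$ be small in terms of $\eta$. Let $m$ be the least odd integer that is at least $(4+\eta)\sqrt\Lambda$, and set
$$\varepsilon=\lambda^3,\qquad\ell=\lceil1/(\lambda^2m)\rceil,\qquad\Gamma=\lambda^2m^2/8.$$
As $\lambda\to0$,
$$\Gamma/\lambda^2\to\infty,\qquad\ell\lambda^2\to0,\qquad\ell\Gamma\to\infty,\qquad\ell\Gamma/\Lambda\to0.\tag{A.9}$$

Let $f(x)=\phi x$. Given $X_t=x$, the observation is:

- the residue $\lfloor x\rfloor\bmod m$, with probability $1-2\varepsilon$;
- a uniformly random residue, with probability $\varepsilon$, in which case we call time $t$ *corrupted*;
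- one of two extra letters $\pm$, with probability $\varepsilon(1\pm\tanh(x+\theta))/2$.

Every letter has positive probability. At $\theta=0$, the gradient is $h_t=\pm1-\tanh X_t$ when $Y_t=\pm$, and is zero otherwise. Assumption 2 holds.

Take $S=1$, uniform sampling and $T=B+2$. Index the series by $0,\dots,n$, where $n=B+1$. Below, $B$ is large and $c>0$ denotes constants that do not depend on $B$.

**Step 1: the bias dominates a covariance.** Only the terms $t=0$ and $t=n$ have incomplete windows. On $\{Y_0=Y_n=+\}$, Bayes' rule gives
$$\mathbb E[h_0\mid Y_{0:B}]-\mathbb E[h_0\mid Y_{0:n}]=\frac{V(Y_{0:B})}{\mathbb E[1+\tanh X_n\mid Y_{0:B}]},$$
where $V(y)=\operatorname{Cov}(\tanh X_0,\tanh X_n\mid Y_{0:B}=y)$. The error at $t=n$ has the same form with the two ends exchanged. Both errors are nonnegative by Lemma A.1.

Since $\Pr(Y_n=+\mid y)=\frac\varepsilon2\,\mathbb E[1+\tanh X_n\mid y]$, it follows that
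$$\mathbb E\,\delta^2\ge\frac\varepsilon4\sum_{y:\ y_0=+}p(y)\,V(y)^2.\tag{A.10}$$

**Step 2: two parallel sets of paths.** Choose $k=\lfloor B/\ell\rfloor$ disjoint blocks of $\ell$ consecutive times in $[1,B]$. Call the step at $t$ *large* if $|x_t-x_{t-1}|>m/2-1$. Let $\mathcal K$ be the set of paths $x_{0:n}$ such that:

- $|x_0|$, $|x_1|$ and $|x_n|$ are less than $1/2$;
- none of the steps $2,\dots,B$ is large;
- every block average has absolute value at most $\eta m$.

Consider words $y=y_{0:B}$ with $y_0=+$ and residues at all other times. Let $\mathcal G^\pm_y$ consist of the paths in $\mathcal K\pm m/2$ with $\lfloor x_t\rfloor\equiv y_t\pmod m$ for $1\le t\le B$. Then $\mathcal G^+_y=\mathcal G^-_y+m$. Put
$$A_\pm(y)=\Pr(X\in\mathcal G_y^\pm,\ Y_{0:B}=y),\qquad\mathcal Y=\{y:A_-(y)>0\}.$$

At a step that is not large, the integer part changes by less than $m/2$. The residues therefore determine this change. Let $x\in\mathcal G^-_y$ and $x'\in\mathcal G^+_y$. Since $m$ is odd, $\lfloor x'_1\rfloor-\lfloor x_1\rfloor=m$, and this difference persists up to time $B$. Hence $x'_t-x_t\ge m-1$ for $0\le t\le n$. At both endpoints, $x_t<-1$ and $x'_t>1$.

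The integrand in (A.2) is nonnegative, so we may restrict it to these pairs of paths. This gives
$$V(y)\ge c\,\big(1-e^{-\phi(m-1)^2}\big)^n\,\frac{A_+(y)A_-(y)}{p(y)^2}\ge c\,e^{-\eta\Gamma B}\,\frac{A_+(y)A_-(y)}{p(y)^2}.\tag{A.11}$$

**Step 3: overlap of the two sets.** The spectral density of $X$ is $|1-\phi e^{i\omega}|^{-2}$, normalized so that white noise has density one. Thus, for real coefficients $a_t$,
$$\operatorname{Var}\Big(\sum a_tX_t\Big)\le\frac{\sum a_t^2}{\lambda^2},\qquad\operatorname{Var}\Big(\sum a_t(X_t-X_{t-1})\Big)\le\frac{4\sum a_t^2}{(1+\phi)^2}.\tag{A.12}$$
By a union bound over signs, the probability that $j$ given steps are all large is at most
$$\big(2e^{-(1+\phi)^2(m/2-1)^2/8}\big)^j\le\lambda^{(2+\eta)j}.\tag{A.13}$$
Each block average has variance at most $m$, so it lies in $[-\eta m,\eta m]$ with probability at least $1/2$. Šidák's inequality gives
$$\Pr(X\in\mathcal K)\ge c\,(1-\lambda^2)^B\,2^{-k}.$$

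Let $\pi$ be the Gaussian prior density of $X_{0:n}$. Completing the square shows that
$$\sqrt{\pi(x-m/2)\,\pi(x+m/2)}=e^{-m^2(1-\phi^2)/8-n\Gamma}\,\pi(x).$$
On $\mathcal G_y^\pm$, the likelihood of $y$ is at least $c(1-2\varepsilon)^B$. The sets $\mathcal G^-_y+m/2$ partition $\mathcal K$. Cauchy–Schwarz and (A.9) therefore give
$$\sum_{y\in\mathcal Y}\sqrt{A_+(y)A_-(y)}\ge c\,(1-2\varepsilon)^Be^{-n\Gamma}\Pr(X\in\mathcal K)\ge c\,e^{-(1+2\eta)\Gamma B}.\tag{A.14}$$

**Step 4: the words in $\mathcal Y$ are rare.** Call a time *faulty* if it is corrupted or if $X$ makes a large step there. Corruptions are independent of $X$. By (A.13), any $j$ given times are all faulty with probability at most $(2\lambda^{2+\eta})^j$. Hence the probability that at least $\eta k$ blocks contain a faulty time is at most
$$2^k(2\ell\lambda^{2+\eta})^{\lceil\eta k\rceil}\le2^k\lambda^{\eta^2k}.$$

Suppose that $Y_{0:B}=y\in\mathcal Y$, and pick $x\in\mathcal G^-_y$. On a block without faults, $\lfloor X_t\rfloor-\lfloor x_t\rfloor$ is a constant multiple of $m$. The block average of $x$ is within $\eta m$ of $-m/2$. So the block average of $X$ has absolute value at least
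$$m/2-\eta m-1\ge(1-3\eta)m/2.$$

If fewer than $\eta k$ blocks contain faults, the absolute block averages of $X$ thus sum to at least $(1-4\eta)km/2$. By (A.12), each signed sum of block averages has variance at most $k/(\ell\lambda^2)$. A union bound over signs, together with (A.9), gives
$$\Pr(Y_{0:B}\in\mathcal Y)\le2^k\lambda^{\eta^2k}+2^ke^{-(1-8\eta)k\ell\Gamma}\le c^{-1}e^{-(1-9\eta)\Gamma B}.\tag{A.15}$$

**Step 5: conclusion.** By Hölder's inequality,
$$\sum_{y\in\mathcal Y}\frac{(A_+A_-)^2}{p(y)^3}\ge\frac{\big(\sum_{y\in\mathcal Y}\sqrt{A_+A_-}\big)^4}{\Pr(Y_{0:B}\in\mathcal Y)^3}.$$
Combining this with (A.10), (A.11), (A.14) and (A.15) yields
$$\mathbb E\,\delta^2\ge c\,e^{-(1+37\eta)\Gamma B}.$$
Since $\gamma=B+2$ grows only linearly, we have $\log(1/L^*)\le(1+37\eta)\Gamma/2$. For small $\lambda$, $\Gamma\le2(1+\eta)\lambda^2\Lambda$. As $\eta$ is arbitrary, the theorem follows. ∎

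### A.5 Proof of Theorem 4

Let $U_t=X_t+e_t$ with $e_t\sim\mathcal N(0,I_d)$. Let $\zeta_t$ be uniform signs and let $R_t\sim\text{Bernoulli}(1/(2B+1))$. All the $e_t,\zeta_t,R_t$ are independent of each other and of $X$. Observe
$$Y_t=(\zeta_tU_t,\ R_t\zeta_t).$$
This emission has a density with respect to the product of Lebesgue and counting measure.

Let $\mathcal E$ be the event that $R_t=0$ for $|t|\le B$ and $R_t=1$ for some $t\in(B,2B]$. Then
$$\Pr(\mathcal E)\ge\tfrac8{27}(1-e^{-1/3})\ge0.08.$$
On $\mathcal E$, the posterior given $Y_{-B:B}$ is invariant under $X\mapsto-X$. Hence $\mathbb E[h_0\mid Y_{-B:B}]=0$ on $\mathcal E$.

Corresponding coordinates of $U_{t-1}$ and $U_t$ have correlation $\varrho\ge\phi/2$. For standard normals $G,G'$ with correlation $\varrho$, a Gaussian integral gives $\mathbb Ee^{-\varrho GG'/(1-\varrho^2)}=\sqrt{1-\varrho^2}$. Markov's inequality then gives
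$$\Pr(\langle U_{t-1},U_t\rangle\le0)\le(1-\varrho^2)^{d/2}\le e^{-\phi^2d/8}.$$
So, outside an event of probability at most $3Be^{-\phi^2d/8}\le0.01$, these inner products are positive for all $0\le t\le2B$.

When they are all positive, the observations reveal each product $\zeta_{t-1}\zeta_t$. On $\mathcal E$ they also reveal one of the signs, and so they determine $U_{-1}$ and $U_0$.

Let $F$ be the value of $\operatorname{sign}(U_0^1-\phi U^1_{-1})$ decoded in this way on $\mathcal E$, and let $F=0$ off $\mathcal E$. Then $F$ is a function of $Y_{-B:2B}$ with $|F|\le1$. The variable $U_0^1-\phi U_{-1}^1$ is $h_0$ plus independent Gaussian noise of variance at most $2$. Since $\mathcal E$ is independent of $(X,U)$,
$$\mathbb E\,\big|\,\mathbb E[h_0\mid Y_J]-\mathbb E[h_0\mid Y_{-B:B}]\,\big|\ge\mathbb E[Fh_0]\ge\Pr(\mathcal E)\Big(\sqrt{\tfrac2{3\pi}}-2\sqrt{0.01}\Big)\ge\frac1{50}.\qquad∎$$
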